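# A DIRECT PROOF THAT LIFTED POLYMATROID INEQUALITIES ARE EXACT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gómez showed that lifted polymatroid inequalities give a relaxation with an integral optimal solution for nonlinear problems with indicator variables. The assumption is that minimizing out the continuous variables leaves a finite submodular set function, with the minima attained. We prove this theorem with one telescoping sum and one summation by parts, and invoke no other result. Adding a separation argument, we show that the inequalities and the variable bounds describe the closed convex hull, provided that at least one of the projected set functions is finite and every finite one is submodular. Neither proof requires the nonlinear function to be convex.

## 1. INTRODUCTION

Let $N=\{1,\dots,n\}$. The increments of $g:2^N\to\mathbb R$ are the differences $\rho_j(S)=g(S\cup\{j\})-g(S)$, and $g$ is called submodular when

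$$\rho_j(S)\ge\rho_j(T)\quad\text{whenever } j\in N \text{ and } S\subseteq T\subseteq N\setminus\{j\}.$$

Polymatroid inequalities describe the convex envelope of such a function [5, 7]. Gómez [6] lifted them to sets with indicator variables, and his main result [6, Theorem 1] is that the lifted relaxation has an integral optimal solution under a submodularity condition. His proof passes to an auxiliary linear program over all permutations and appeals to [7] twice, once for validity and once for integrality. A second route is the lifting theorem of Richard and Tawarmalani [8], as used in [1, Theorem 2] for supermodular functions; it takes the convex envelope of each projected set function as an input. Both routes thus rest on the envelope theorem, whose proofs use the greedy algorithm and linear programming duality [3, 5, 7], uncrossing [4], polarity [2], or triangulations of the cube [11].

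This note removes that layer. A fractional point is handled by a single inequality, the one that sorts its coordinates. We never need to know that this inequality is the strongest one, that the Lovász extension is convex, or that any polyhedron is integral. The two sums we use are classical: the first shows that greedy vectors lie in the polymatroid [5, 10], and the second converts between the two usual formulas for the Lovász extension [7]. The simplification lies in applying them directly to the mixed-integer problem, where they make up the entire proof.

We also prove the convex hull description stated in [6, Corollary 1]. Its printed form needs two regularity conditions, which we supply and show cannot be omitted (Remark 1).

**Notation** We write $x_S$ for the 0–1 vector with support $S\subseteq N$, and $\mathbb R^S$ for the vectors of $\mathbb R^N$ that vanish outside $S$. As in [6], $\operatorname{conv}(X)$ is the *closed* convex hull of $X$, and a quotient $a/0$ is read as $0$ for $a=0$ and as $\infty$ for $a>0$.

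## 2. VALID INEQUALITIES

The definitions are those of [6]. Fix any function $f:[0,1]^N\times\mathbb R^N\to\mathbb R\cup\{\infty\}$ and let

$$X=\left\{(x,y,t)\in\{0,1\}^N\times\mathbb R^N\times\mathbb R:\ f(x,y)\le t,\ \ y_i(1-x_i)=0\ \ \forall i\in N\right\}.$$

Each $\alpha\in\mathbb R^N$ gives a projected set function

$$g_\alpha(S)=\inf_{y\in\mathbb R^S}\ \alpha'y+f(x_S,y).\tag{1}$$

Let $B$ be the set of $\alpha$ for which all values of $g_\alpha$ are finite, and let $A$ be the set of $\alpha\in B$ for which $g_\alpha$ is submodular.

For a permutation $v=((1),\dots,(n))$ of $N$, put $N_0^v=\emptyset$, $N_i^v=\{(1),\dots,(i)\}$ and $\pi_i^v(\alpha)=g_\alpha(N_i^v)-g_\alpha(N_{i-1}^v)$. The lifted polymatroid inequalities are

$$-\alpha'y+g_\alpha(\emptyset)+\sum_{i=1}^n\pi_i^v(\alpha)\,x_{(i)}\le t,\tag{2}$$

one for each $\alpha\in A$ and each $v$. Writing $\phi(x,y)$ for the supremum of their left-hand sides, the whole family reads $\phi(x,y)\le t$. The relaxation under study is

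$$\min\ a'x+b'y+t\quad\text{s.t.}\quad\phi(x,y)\le t,\ \ f(x,y)\le t,\ \ x\in[0,1]^N,\ y\in\mathbb R^N.\tag{3}$$

**Proposition 1** (Gómez [6]). *Every point of $X$ satisfies all inequalities (2).*

*Proof.* Let $(x,y,t)\in X$ with $x=x_S$, and fix $\alpha\in A$ and $v$. For each $i$,

$$\pi_i^v(\alpha)\,x_{(i)}\le g_\alpha(S\cap N_i^v)-g_\alpha(S\cap N_{i-1}^v).$$

Indeed, both sides are zero if $(i)\notin S$; otherwise they are the increments of $(i)$ at $N_{i-1}^v$ and at its subset $S\cap N_{i-1}^v$. Summed over $i$, the right side telescopes to $g_\alpha(S)-g_\alpha(\emptyset)$. Since $g_\alpha(S)\le\alpha'y+f(x,y)\le\alpha'y+t$, we obtain (2). $\square$

**Theorem 1.** *Let $a\in\mathbb R^N$ and $b\in A$, and let $S^*$ minimize $G(S)=a'x_S+g_b(S)$ over $S\subseteq N$.*

*(i) If $x\in[0,1]^N$ and $\phi(x,y)\le t$, then $a'x+b'y+t\ge G(S^*)$.*

*(ii) If $y^*\in\mathbb R^{S^*}$ attains the infimum defining $g_b(S^*)$, then $\left(x_{S^*},\,y^*,\,f(x_{S^*},y^*)\right)$ is an optimal solution of (3). In particular, (3) has an optimal solution that is integral in $x$.*

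*Proof.* Choose $v$ so that $x_{(1)}\ge\dots\ge x_{(n)}$, and set $x_{(0)}=1$ and $x_{(n+1)}=0$. Adding $a'x+b'y$ to inequality (2) for this $v$ and $\alpha=b$ gives

$$\begin{aligned}
a'x+b'y+t&\ \ge\ G(\emptyset)+\sum_{i=1}^n\left(G(N_i^v)-G(N_{i-1}^v)\right)x_{(i)}\\
&\ =\ \sum_{i=0}^n\left(x_{(i)}-x_{(i+1)}\right)G(N_i^v)\ \ge\ G(S^*),
\end{aligned}\tag{4}$$

because the weights $x_{(i)}-x_{(i+1)}$ are nonnegative and sum to one. This proves (i). The point in (ii) belongs to $X$, so it is feasible by Proposition 1, and its objective value is $G(S^*)$. $\square$

Part (ii) is [6, Theorem 1] at full strength: there (1) is written as a minimum and the proof selects a minimizer, while we require one only for $S^*$.

For the convex hull we use one standard fact: the closed convex hull of a subset of Euclidean space is the intersection of the closed half-spaces that contain the subset [9, Corollary 11.5.1].

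**Corollary 1.** *If $A=B\neq\emptyset$, then*

$$\operatorname{conv}(X)=P:=\left\{(x,y,t)\in[0,1]^N\times\mathbb R^N\times\mathbb R:\ \phi(x,y)\le t\right\}.$$

*If in addition $f$ is convex, then $\operatorname{conv}(X)$ is the closure of $Q:=\{(x,y,t)\in P: f(x,y)\le t\}$. It equals $Q$ if $f$ is also lower semicontinuous.*

*Proof.* The set $P$ is closed and convex, and contains $X$ by Proposition 1. It remains to show that any inequality $a'x+b'y+ct\ge\gamma$ valid for $X$ holds on $P$. Since $B\ne\emptyset$, for each $S$ there is a point of $X$ with $x=x_S$. Increasing $t$ at such a point shows that $c\ge0$.

- If $c>0$, scale so that $c=1$. Then $\gamma\le a'x_S+g_b(S)<\infty$ for all $S$. Hence $b\in B=A$, and Theorem 1(i) gives the inequality on $P$.
- If $c=0$, pick $\beta\in B$ and add $\varepsilon>0$ times the inequality $\beta'y+t\ge\min_S g_\beta(S)$, which is valid for $X$. The sum holds on $P$ by the first case. Now let $\varepsilon\to0$.

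Finally, if $f$ is convex, then $Q$ is a convex set with $X\subseteq Q\subseteq\operatorname{conv}(X)$, so its closure is $\operatorname{conv}(X)$. If $f$ is lower semicontinuous, then $Q$ is closed. $\square$

**Remark 1.** The identity $\operatorname{conv}(X)=Q$ is stated in [6] assuming only that $A=B$ and $f$ is convex. The first two examples below show that the two further conditions cannot be dropped, and the third does the same for attainment in Theorem 1(ii). In each, $f$ is convex and $n=1$, so that $A=B$.

- Let $f(x,y)=0$ if $x\ge1/2$, and $f(x,y)=\infty$ otherwise. Then $B=\emptyset$ and there are no inequalities (2). Thus $(1/2,0,0)\in Q$, although $x=1$ throughout $\operatorname{conv}(X)$.
- Let $f(x,y)=0$ if $x>0$ or $y=0$, and $f(x,y)=\infty$ otherwise. Here $B=\{0\}$, but $f$ is not lower semicontinuous. As $\varepsilon\downarrow 0$, the points $(1-\varepsilon)(0,0,0)+\varepsilon(1,1/\varepsilon,0)$ tend to $(0,1,0)$, which therefore lies in $\operatorname{conv}(X)\setminus Q$.
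- Let $f(x,y)=e^y$ and $a=b=0$. Then $b\in A$, but (3) has infimum $0$ and no optimal solution.

## 3. SPECIAL CASES

We close with two applications of the first statement of Corollary 1. That statement involves $f$ only at binary $x$, so no convex extension of $f$ to the cube has to be found.

**3.1. Submodular set functions.** Let $h:2^N\to\mathbb R$ be submodular, and take $f(x_S,0)=h(S)$ and $f(x_S,y)=\infty$ for $y\ne0$. Then $g_\alpha=h$ for every $\alpha$, so $A=B=\mathbb R^N$. Inequalities (2) amount to $y=0$ together with the polymatroid inequalities of $h$, and Corollary 1 says that these and the bounds on $x$ describe the convex hull of the epigraph of $h$. The envelope theorem on which the proof in [6] relies is thus a consequence of Section 2.

**3.2. Quadratic over supermodular.** Let $h:2^N\to\mathbb R_+$ be nondecreasing and supermodular (that is, $-h$ is submodular), and take $f(x_S,y)=\sum_{i\in N}y_i^2/h(S)$. Minimizing one coordinate at a time gives $g_\alpha(S)=-\frac14h(S)\sum_{i\in S}\alpha_i^2$, with increments

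$$\rho_j(S)=-\frac14\Big(h(S\cup\{j\})\,\alpha_j^2+\big(h(S\cup\{j\})-h(S)\big)\sum_{i\in S}\alpha_i^2\Big).$$

Each factor inside the large parentheses is nonnegative and nondecreasing in $S$, so $A=B=\mathbb R^N$. The left-hand side of (2) equals

$$\sum_{k=1}^n\Big(-\alpha_{(k)}y_{(k)}-\tfrac14\alpha_{(k)}^2\,d_k^v(x)\Big),\qquad d_k^v(x)=h(N_k^v)\,x_{(k)}+\sum_{i>k}\big(h(N_i^v)-h(N_{i-1}^v)\big)x_{(i)}.$$

For $x\in[0,1]^N$ we have $d_k^v(x)\ge0$, and the supremum of the $k$th term over $\alpha_{(k)}$ is $y_{(k)}^2/d_k^v(x)$. Corollary 1 now yields the following.

**Proposition 2** (Gómez [6, Proposition 4]). *For these $h$ and $f$, a point $(x,y,t)$ lies in $\operatorname{conv}(X)$ if and only if $x\in[0,1]^N$ and*

$$\sum_{k=1}^n\frac{y_{(k)}^2}{d_k^v(x)}\le t\quad\text{for every permutation } v.$$

## REFERENCES

[1] Atamtürk A, Gómez A (2020) Supermodularity and valid inequalities for quadratic optimization with indicators. arXiv:2012.14633

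[2] Atamtürk A, Narayanan V (2020) Submodular function minimization and polarity. arXiv:1912.13238

[3] Bach F (2011) Learning with submodular functions: A convex optimization perspective. arXiv:1111.6453

[4] Dughmi S (2009) Submodular functions: Extensions, distributions, and algorithms. A survey. arXiv:0912.0322

[5] Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications*, Gordon and Breach, pp 69–87

[6] Gómez A (2018) Submodularity and valid inequalities in nonlinear optimization with indicator variables. Research report AG 18.06, University of Pittsburgh

[7] Lovász L (1983) Submodular functions and convexity. In: *Mathematical Programming: The State of the Art*, Springer, pp 235–257

[8] Richard JPP, Tawarmalani M (2010) Lifting inequalities: A framework for generating strong cuts for nonlinear programs. *Mathematical Programming* 121:61–104

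[9] Rockafellar RT (1970) *Convex Analysis*. Princeton University Press

[10] Shapley LS (1971) Cores of convex games. *International Journal of Game Theory* 1:11–26

[11] Tawarmalani M, Richard JPP, Xiong C (2013) Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming* 138:531–577
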